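\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}

\title{The Limits of the Blessing:\\ Optimal Convergence Rates for Games with a Nonsingular Interaction Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bi-linear game whose interaction term has condition number $\kappa$, optimistic dynamics reach accuracy $\epsilon$ in $O(\kappa^2\log(1/\epsilon))$ steps \citep{liang2019}, and momentum lowers this to $O(\kappa\log(1/\epsilon))$. We show that the first rate is the optimal one once the generator is nonlinear. We consider games that are linear in the discriminator, with a square, uniformly nonsingular interaction term and a smooth consensus regularizer. On this class every randomized algorithm needs $\Omega(\kappa^2\log(1/\epsilon))$ queries, even if a query returns derivatives of all orders. Equivalently, no method improves on gradient descent for inverting a bi-Lipschitz map with smooth square loss. We then determine, up to absolute constants, the deterministic gradient complexity at every level of nonconvexity between the bi-linear and the fully nonlinear case. Finally, without smoothness of the regularizer there is no dimension-free rate, even for $\kappa$ arbitrarily close to one. The main construction is a chain of rectifier units with backward inhibition, which carries a signal through $\kappa^2$ units and has condition number $O(\kappa)$ under every activation pattern.
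\end{abstract}

\section{Introduction}

This paper determines how fast one can solve two-player zero-sum games of the form
\begin{equation}\label{e:game}
\min_{\theta\in\R^p}\max_{\omega\in\R^p} U(\theta,\omega),\qquad U(\theta,\omega)=\omega^\top F(\theta),
\end{equation}
where $F:\R^p\to\R^p$ is smooth. Such games describe Wasserstein Generative Adversarial Networks (GANs) whose discriminator $f_\omega(x)=\omega^\top\Phi(x)$ is linear in its parameters \citep{arjovsky2017,mroueh2017}. There $F(\theta)=\mathbb{E}\,\Phi(X)-\mathbb{E}\,\Phi(g_\theta(Z))$ is the feature mismatch of the generator $g_\theta$. Every $F$ arises in this way: take $X,Z\sim N(0,I)$, $\Phi(x)=x$ and $g_\theta(z)=z-F(\theta)$. In that example $\|F(\theta)\|$ is the Wasserstein distance from the generated distribution to the data.

The \textit{interaction term} of \eqref{e:game} is $C(\theta)=\nabla_{\theta\omega}U=DF(\theta)^\top$. We also use
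\[
R(\theta)=\tfrac12\|\nabla U(\theta,0)\|^2=\tfrac12\|F(\theta)\|^2,
\]
which is the regularizer of Consensus Optimization \citep{mescheder2017}, evaluated at $\omega=0$.

\begin{defn}[Games with Nonsingular Interaction]\label{def:class}
Let $0<\mu\le L$ and $0\le\rho\le L^2$. A $C^\infty$ map $F$, or its game \eqref{e:game}, belongs to $\cG(\mu,L,\rho)$ if at every $\theta\in\R^p$
\begin{enumerate}
\item all singular values of $C(\theta)$ lie in $[\mu,L]$;
\item $-\rho I\preceq\nabla^2R(\theta)\preceq L^2I$.
\end{enumerate}
We write $\kappa=L/\mu$, and call $\theta$ an $\epsilon$-solution if $\|F(\theta)\|\le\epsilon\|F(0)\|$.
\end{defn}

By Hadamard's theorem \citep[5.3.10]{ortega1970}, the first condition makes $F$ a diffeomorphism of $\R^p$ with
\begin{equation}\label{e:hadamard}
\mu\|\theta-\theta'\|\le\|F(\theta)-F(\theta')\|\le L\|\theta-\theta'\|.
\end{equation}
The game therefore has exactly one stationary point $(F^{-1}(0),0)$, which is a global Nash equilibrium. Both diagonal blocks of the Hessian vanish there, so it is an \textit{unstable} equilibrium in the terminology of \citet{liang2019}.

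For constant $C$, \citet{liang2019} proved that four modifications of gradient descent-ascent converge exponentially fast to this equilibrium. They called the effect the blessing of the interaction term. Their bound for optimistic and for implicit updates has order
\begin{equation}\label{e:rate}
\frac{\lambda_{\max}(CC^\top)}{\lambda_{\min}(CC^\top)}\,\log\frac1\epsilon\;=\;\kappa^2\log\frac1\epsilon .
\end{equation}
Later work went in two directions. The first improved the rate. Momentum solves bi-linear games in $O(\kappa\log(1/\epsilon))$ steps and accelerates Consensus Optimization locally \citep{azizian2020}, and this rate is optimal for linear problems \citep{nemirovsky1992,ibrahim2020}. The second removed bi-linearity \citep{abernethy2019,grimmer2020}. In particular, \citet{abernethy2019} observed that a nonsingular Jacobian gives a Polyak--{\L}ojasiewicz (PL) inequality, which here reads
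\begin{equation}\label{e:pl}
\|\nabla R(\theta)\|^2=\|C(\theta)F(\theta)\|^2\ge2\mu^2R(\theta).
\end{equation}
Hence gradient descent on $R$ attains \eqref{e:rate} on all of $\cG(\mu,L,L^2)$. The same inequality underlies the theory of nonlinear least squares with a uniformly conditioned tangent kernel \citep{oymak2019,liu2022}.

These results leave a gap between $\kappa$ and $\kappa^2$ for nonlinear games. There is reason to hope for $\kappa$, since $R$ is a round quadratic after a bi-Lipschitz change of variables. We close the gap as follows.
\begin{itemize}
\item \textbf{Nonlinear case: no acceleration.}\quad The rate \eqref{e:rate} is optimal on $\cG(\mu,L,L^2)$. This holds for randomized algorithms with access to all derivatives, and so covers Newton and Gauss--Newton methods with exact linear solves.
\item \textbf{Nearly bi-linear case: how much acceleration survives.}\quad For every $0\le\rho\le L^2$, the deterministic gradient complexity of $\cG(\mu,L,\rho)$ has order $\kappa\,(1+\sqrt\rho/\mu)\log(1/\epsilon)$.
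\item \textbf{Rough case: interaction alone gives no rate.}\quad Without the second condition of Definition~\ref{def:class}, no dimension-free bound exists for any $\kappa>1$.
\end{itemize}

The closest lower bound we know is that of \citet{yue2023}, who showed that gradient descent is an optimal first-order method for general smooth PL functions. Their theorem does not decide our question, because it does not ask the function to have the form $\frac12\|F\|^2$ with $F$ bi-Lipschitz. Meeting that requirement at every point of space is the main difficulty here. Our proofs use the standard devices of resisting oracles and randomly rotated chains \citep{nemirovsky1983,woodworth2016,carmon2020}. The new part is the construction of the chains.

Sections~\ref{sec:nonlinear}, \ref{sec:nearly} and~\ref{sec:rough} treat the three cases in turn. Section~\ref{sec:conclusion} states what remains open, and Appendix~\ref{sec:proofs} contains the proofs.

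\section{Nonlinear Case: No Acceleration}\label{sec:nonlinear}

An algorithm knows $p,\mu,L,\rho$, makes $T$ adaptive queries, and outputs a point $\theta_T$. Its computation between queries is unrestricted. A \textit{gradient query} at $(\theta,\omega)$ returns $U(\theta,\omega)$ and $\nabla U(\theta,\omega)$. A \textit{full query} at $\theta$ returns $F(\theta)$ and all derivatives of $F$ at $\theta$. It therefore determines all derivatives of $U$ at $(\theta,\omega)$, for every $\omega$.

\begin{thm}[Lower Bound: All Algorithms]\label{thm:main}
There are absolute constants $\kappa_0,c_0,\epsilon_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $0<\epsilon\le\epsilon_0$, and
\[
T\le c_0\,\kappa^2\log\frac1\epsilon .
\]
Let $p\ge p_0$, where $p_0$ is polynomial in $\kappa$ and $1/\epsilon$. For every randomized algorithm making $T$ full queries, there is a game in $\cG(\mu,L,L^2)$ of dimension $p$ on which, with probability at least $0.9$, the output is not an $\epsilon$-solution.
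\end{thm}

\begin{remark}
The bound is attained by
\[
\theta_{t+1}=\theta_t-L^{-2}\,\nabla_\theta U\big(\theta_t,\nabla_\omega U(\theta_t,0)\big).
\]
This is the generator update of the predictive method of \citet{liang2019}, with the discriminator reset to zero at each step. It equals gradient descent on $R$, so \eqref{e:pl} gives $R(\theta_{t+1})\le(1-\kappa^{-2})R(\theta_t)$. Two gradient queries per step are thus as good, in the worst case, as any use of the full Jacobian. By contrast, one full query solves a bi-linear game exactly.
\end{remark}

The theorem also settles two neighboring problems.

\begin{coro}[General-Sum Games and Least Squares]\label{cor:other}
For $\kappa\ge\kappa_0$ and $\epsilon\le\epsilon_0$, each of the following tasks has dimension-free randomized query complexity $\Theta(\kappa^2\log(1/\epsilon))$, when queries return derivatives of all orders.
\begin{enumerate}
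\item Reduce $\|v\|$ by the factor $\epsilon$, where $v$ is the simultaneous gradient of a general-sum two-player game, $Dv$ has singular values in $[\mu,L]$ everywhere, and $\frac12\|v\|^2$ has an $L^2$-Lipschitz gradient.
\item Reduce $\|F\|$ by the factor $\epsilon$, where $F$ is a diffeomorphism satisfying \eqref{e:hadamard} and $\frac12\|F\|^2$ has an $L^2$-Lipschitz gradient.
\end{enumerate}
\end{coro}

\subsection{A Chain with Backward Inhibition}

We now describe the hard game. Fix a real $m\ge2$ and an integer $N\ge1$, and put
\begin{equation}\label{e:abc}
a=1-\frac1{m^2},\qquad b=1-\frac1m,\qquad c=1-ab\in\Big[\frac1m,\frac3{2m}\Big].
\end{equation}
Define $N\times N$ matrices $A$ and $B$ by
\begin{equation}\label{e:A}
(Ad)_k=-a\,d_{k-1}+c\sum_{l=k}^Nb^{\,l-k}d_l\quad(d_0=0),\qquad B=A-I.
\end{equation}
The prototype of our game is the one-layer residual network
\begin{equation}\label{e:proto}
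z\longmapsto z+Bz_+-e_1 ,
\end{equation}
where $z_+$ is the coordinatewise positive part. In the equation for its zero, each unit is excited by its predecessor and inhibited by an average of roughly $m$ successors. The zero has coordinates $1,a,a^2,\dots$, so it decays only over $m^2$ units.

The long-range connections all run backward, and an inactive unit contributes nothing to any derivative. If the units are given a small positive threshold, an algorithm must therefore discover them one at a time. In a linear game this concealment is impossible, since multiplication by the transpose would expose the backward connections.

A plain chain of length $m^2$ has condition number of order $m^2$, because a perturbation at any unit travels down the whole chain. With inhibition, an active stretch passes on only a fraction $c\approx1/m$ of such a perturbation. The next lemma shows that the saving persists under every activation pattern.

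\begin{lem}[Conditioning of the Chain]\label{lem:key}
If $x,d\in\R^N$ satisfy $x_kd_k\ge0$ for all $k$, then
\[
\|x\|+\|d\|\le35\,m\,\|x+Ad\|.
\]
\end{lem}

The Jacobian of \eqref{e:proto} is $(I-\Theta)+A\Theta$, with $\Theta$ diagonal and $0\preceq\Theta\preceq I$. By the lemma its inverse has norm $O(m)$, uniformly in $\Theta$ and $N$. This is a quantitative form of the property that $A$ reverses the sign of no nonzero vector, familiar from the univalence theory of \citet{gale1965}.

It remains to make $R$ smooth. We round the kink of each unit over a width proportional to the residuals that this unit affects. The width is large where the curvature of $R$ would otherwise be large. It is tiny at the equilibrium, so the slow decay of the solution is preserved.

\section{Nearly Bi-Linear Case: Partial Acceleration}\label{sec:nearly}

Bi-linear games have $\rho=0$, and Theorem~\ref{thm:main} concerns $\rho=L^2$. For gradient queries we can determine the whole transition.

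\begin{thm}[Optimal Rate: Gradient Queries]\label{thm:tradeoff}
There are absolute constants $\kappa_0,c_0,C_0,\epsilon_0>0$ such that the following holds for $\kappa\ge\kappa_0$, $0\le\rho\le L^2$ and $0<\epsilon\le\epsilon_0$. Let
\[
T_*:=\frac L\mu\Big(1+\frac{\sqrt\rho}{\mu}\Big)\log\frac1\epsilon .
\]
\begin{enumerate}
\item There is a deterministic algorithm that finds an $\epsilon$-solution of every game in $\cG(\mu,L,\rho)$ with at most $C_0T_*$ gradient queries.
\item In every sufficiently large dimension, each deterministic algorithm making at most $c_0T_*$ gradient queries fails to find an $\epsilon$-solution of some game in $\cG(\mu,L,\rho)$.
\end{enumerate}
\end{thm}

\begin{remark}
The accelerated rate $\kappa\log(1/\epsilon)$ is available precisely when $\rho=O(\mu^2)$. Negative curvature must be small compared with the \textit{smallest} eigenvalue of $CC^\top$. For example, $\rho=\mu L$ is a vanishing fraction of the largest eigenvalue, and yet the optimal rate is then $\kappa^{3/2}\log(1/\epsilon)$.
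\end{remark}

The upper bound is a standard use of accelerated proximal steps on a weakly convex function, as in \citet{carmon2018}. Our contribution is the lower bound. It places a linear chain of length about $L/\sqrt\rho$ in front of each unit of \eqref{e:proto}. The idea of nesting linear chains in a nonconvex one comes from lower bounds for nonconvex-strongly-concave games \citep{li2021,zhang2021}.

\section{Rough Case: No Dimension-Free Rate}\label{sec:rough}

One may ask whether the smoothness of $R$ is only a convenience of the analysis. The next result shows that it cannot be dropped, even if the interaction term is almost orthogonal everywhere.

\begin{thm}[Lower Bound: Near-Isometries]\label{thm:rough}
Let $\kappa>1$ and $T\ge1$, and let $p$ be large enough in terms of $\kappa$ and $T$. For every randomized algorithm making $T$ full queries there is a $C^\infty$ map $F:\R^p\to\R^p$ such that all singular values of $C(\theta)$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$ for every $\theta$, and
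\[
\|F(\theta_T)\|\ge\tfrac14\|F(0)\|>0\qquad\text{with probability at least }0.9.
\]
\end{thm}

The construction chains together slow logarithmic spirals. Such spirals are the classical examples of near-isometries that are far from linear \citep{john1961,matouskova2002}. We slow each spiral down in proportion to the energy it removes from the chain, and this keeps the distortions from accumulating.

\section{Conclusions and Future Work}\label{sec:conclusion}

The ratio $\lambda_{\max}(CC^\top)/\lambda_{\min}(CC^\top)$ overstates the difficulty of a bi-linear game. For a nonlinear generator it is the correct measure, whatever dynamics one uses. Theorem~\ref{thm:tradeoff} describes the passage from one regime to the other.

Three questions are left open. First, the lower bound in Theorem~\ref{thm:tradeoff} is proved only for deterministic algorithms. Second, our class bounds $\nabla^2R$ and not $D^2F$, and our hard maps have large second derivatives near the equilibrium. A fixed bound on $D^2F$ permits acceleration once the residual is small, and we do not determine the optimal cost of reaching that phase. Third, $\nabla_{\theta\theta}U$ grows with $\omega$ in \eqref{e:game}. Our bounds therefore do not cover unconstrained zero-sum games whose entire Hessian is both bounded and uniformly nonsingular; see \citet{su2026} for recent work on first-order methods under uniform nondegeneracy. We have made no attempt to optimize the absolute constants, which are large.

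\appendix
\section{Technical Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $g=x+Ad$ and $v_k=c\sum_{l\ge k}b^{l-k}d_l$, with the conventions $d_0=v_{N+1}=g_{N+1}=0$. For $1\le k\le N$,
\begin{equation}\label{e:two}
x_k-a\,d_{k-1}+v_k=g_k,\qquad v_k=c\,d_k+b\,v_{k+1}.
\end{equation}
Eliminating $d_{k-1}$ and using $c+ab=1$ gives
\begin{equation}\label{e:ar}
v_k=a\,v_{k-1}+c\,(g_k-x_k),\qquad2\le k\le N.
\end{equation}

Give each index $k$ a sign shared by $x_k$ and $d_k$, chosen arbitrarily if both vanish. Split $\{1,\dots,N\}$ into maximal intervals of constant sign. For such an interval $J=\{i,\dots,j\}$ let $\gamma_J^2=\sum_{k=i}^{j+1}g_k^2$. Then $\gamma_J\le\|g\|$ and $\sum_J\gamma_J^2\le2\|g\|^2$.

Fix $J$ and write $\gamma=\gamma_J$. By symmetry assume that its sign is positive. Then $d_{i-1}\le0$, and $x_{j+1}\le0$ if $j<N$. The first equation in \eqref{e:two} therefore gives
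\[
v_i\le g_i-x_i,\qquad v_{j+1}\ge g_{j+1}.
\]
Define $\xi_i=g_i$ and $\xi_k=a\xi_{k-1}+cg_k$ for $i<k\le j$, and let $y_k=\xi_k-v_k$. By \eqref{e:ar},
\begin{equation}\label{e:y}
y_i\ge x_i\ge0,\qquad y_k=a\,y_{k-1}+c\,x_k\ge0\quad(i<k\le j).
\end{equation}
The second equation in \eqref{e:two} gives $v_k\ge bv_{k+1}$ on $J$. Hence
\[
-b^{\,j+1-k}\gamma\le v_k\le\xi_k,\qquad k\in J.
\]
Both $|v_k|$ and $y_k$ are thus at most $M_k:=|\xi_k|+b^{j+1-k}\gamma$.

Now $\xi_k=a^{k-i}g_i+c\sum_{i<l\le k}a^{k-l}g_l$ and $m^{-2}\le1-a^2\le2m^{-2}$. The Cauchy--Schwarz and Young inequalities give
\[
|\xi_k|\le\gamma\sqrt{1+\frac{c^2}{1-a^2}}\le2\gamma,\qquad
\|\xi\|\le\frac{\gamma}{\sqrt{1-a^2}}+\frac{c\,\gamma}{1-a}\le\frac52m\gamma .
\]
Since $\sum_{l\ge1}b^{2l}\le m$, we obtain $\max_{k\in J}M_k\le3\gamma$ and $\sum_{k\in J}M_k^2\le16m^2\gamma^2$.

All terms in \eqref{e:y} are nonnegative. So $c^2x_i^2\le y_i^2$, and $c^2x_k^2\le y_k^2-a^2y_{k-1}^2$ for $i<k\le j$. Summing,
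\[
c^2\sum_{k\in J}x_k^2\le y_j^2+(1-a^2)\sum_{k\in J}y_k^2\le41\gamma^2 .
\]
Adding over all intervals gives $\|x\|\le10m\|g\|$ and $\|v\|\le6m\|g\|$. We also have $|v_N|\le3\|g\|$. Finally, \eqref{e:two} gives $d_{k-1}=(x_k+v_k-g_k)/a$ for $2\le k\le N$, and $d_N=v_N/c$. As $a\ge3/4$ and $m\ge2$, it follows that $\|d\|\le(22+3)m\|g\|$.
\end{proof}

\paragraph{The smoothed chain.}
We build one family of maps for use in both Theorem~\ref{thm:main} and Theorem~\ref{thm:tradeoff}. Split $z\in\R^p$ into $N$ blocks $z_1,\dots,z_N\in\R^n$ and a spare block of dimension $p-nN$. Let $\Pi_j$ be the orthogonal projection onto block $j$. Fix $u,u'\in\R^n$ with
\[
\|u\|=1,\qquad\|u'\|\le2,\qquad\langle u,u'\rangle=1 .
\]
Define $E:\R^N\to\R^p$ by $(Ed)_k=d_ku$, with zero spare block, and $W:\R^p\to\R^N$ by $(Wz)_k=\langle u',z_k\rangle$. Then $E$ is an isometry, $\|W\|\le2$ and $WE=I$. Theorem~\ref{thm:main} needs only the case $n=1$, $u=u'=1$.

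Fix a convex $C^\infty$ function $\varphi$ with $\varphi(s)=0$ for $s\le1$, $\varphi(s)=s-2$ for $s\ge3$, and $\varphi''\le1$. It satisfies
\[
0\le\varphi'\le1,\qquad|\varphi(s)-s\varphi'(s)|\le2,\qquad|\varphi(s)-s_+|\le2 .
\]
For $w\in\R^N$ and $r\in(0,\infty)^N$, let $\phi(w,r)\in\R^N$ have entries $r_k\varphi(w_k/r_k)$. Set
\[
\beta=10^{-3},\qquad\delta=\frac{a^{N-1}}{100\sqrt N},\qquad
\Lambda_k=\delta^2I+\sum_{j=1}^N|B_{jk}|\,\Pi_j,\qquad
r_k(g)=\beta\sqrt{\delta^2+g^\top\Lambda_kg}.
\]
The absolute row and column sums of $B$ are at most $4$. Hence $\|B\|\le4$ and $\sum_k\Lambda_k\preceq5I$. Differentiating $r_k^2$ shows that, for every $h\in\R^p$,
\begin{equation}\label{e:r}
\nabla r_k=\frac{\beta^2\Lambda_kg}{r_k},\qquad
\langle\nabla r_k,h\rangle^2\le\beta^2h^\top\Lambda_kh,\qquad
0\le r_k\,\nabla^2r_k[h,h]\le\beta^2h^\top\Lambda_kh .
\end{equation}
In particular $\|Dr\|\le\sqrt5\beta$. We define $G(z)$ to be the solution $g$ of
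\begin{equation}\label{e:G}
g=z-Ee_1+EB\,\phi\big(Wz,r(g)\big).
\end{equation}
The right side is a contraction in $g$, with constant $8\sqrt5\beta<1/2$. So $G$ is well defined, and it is $C^\infty$ by the implicit function theorem. Note that $G(0)=-Ee_1$ has norm one. For $0\le t\le N$, let $G_t$ be defined in the same way with the entries $k>t$ of $\phi$ replaced by zero. Thus $G_N=G$.

\begin{lem}\label{lem:smooth}
The following statements hold for all $z,\dot z\in\R^p$.
\begin{enumerate}
\item[(a)] The singular values of $DG_t(z)$ lie in $[1/(500m),\,18]$, for every $t$.
\item[(b)] $-8000\,\|W\dot z\|^2\le\nabla^2\big(\tfrac12\|G\|^2\big)(z)[\dot z,\dot z]\le200^2\|\dot z\|^2$.
\item[(c)] If $(Wz)_N\le r_N(G(z))$, then $\|G(z)\|\ge a^{N-1}/2500$.
\end{enumerate}
\end{lem}

\begin{proof}
Dots denote derivatives along the line through $z$ with direction $\dot z$. Put $w=Wz$, $s_k=w_k/r_k$, $\Theta=\diag(\varphi'(s_k))$ and $\Gamma=\diag(\varphi(s_k)-s_k\varphi'(s_k))$. For $G_t$, the entries $k>t$ of $\Theta$ and $\Gamma$ are replaced by zero.

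(a) Differentiating \eqref{e:G} gives
\begin{equation}\label{e:DG}
(I-EB\Gamma Dr)\,\dot g=f,\qquad f:=\dot z+EB\Theta\dot w .
\end{equation}
Since $\|EB\Gamma Dr\|\le1/2$, we have $\frac12\|\dot g\|\le\|f\|\le\frac32\|\dot g\|$. The upper bound follows from $\|f\|\le9\|\dot z\|$. For the lower bound, note that $Wf=(I-\Theta)\dot w+A\Theta\dot w$. Lemma~\ref{lem:key} gives $\|\Theta\dot w\|\le35m\|Wf\|\le70m\|f\|$. Therefore
\[
\|\dot z\|\le\|f\|+4\|\Theta\dot w\|\le281m\|f\|\le500m\|\dot g\| .
\]

(b) Differentiating once more,
\[
(I-EB\Gamma Dr)\,\ddot g=EBq,\qquad
q_k=\frac{\varphi''(s_k)}{r_k}(\dot w_k-s_k\dot r_k)^2+\Gamma_{kk}\nabla^2r_k[\dot g,\dot g].
\]
As $\varphi''$ is supported in $[1,3]$, \eqref{e:r} yields
\begin{equation}\label{e:q}
r_k|q_k|\le2\dot w_k^2+20\beta^2\,\dot g^\top\Lambda_k\dot g .
\end{equation}
Let $y$ be the fixed point of the contraction $y\mapsto g+Dr^\top\Gamma\eta(y)$, where $\eta(y)=B^\top E^\top y$. Then $\langle g,\ddot g\rangle=\langle\eta(y),q\rangle$.

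Let $\mathcal Y$ be the closed set of vectors each of whose blocks, including the spare one, has norm at most twice that of the same block of $g$. For $y'\in\mathcal Y$, Cauchy--Schwarz gives
\begin{equation}\label{e:eta}
|\eta_k(y')|\le2\sum_j|B_{jk}|\,\|g_j\|\le4\Big(\sum_j|B_{jk}|\,\|g_j\|^2\Big)^{1/2}\le\frac{4r_k}{\beta}.
\end{equation}
Moreover $Dr^\top\Gamma\eta(y')=\beta^2\sum_k(\Gamma_{kk}\eta_k(y')/r_k)\Lambda_kg$. Each $\Lambda_k$ acts on each block as a nonnegative scalar. So each block of this vector is the same block of $g$ times a scalar of size at most $\beta^2\cdot2\cdot(4/\beta)\cdot5=40\beta<1$. The contraction thus maps $\mathcal Y$ into itself, and its fixed point satisfies \eqref{e:eta}. Combining this with \eqref{e:q},
\[
|\langle g,\ddot g\rangle|\le\frac8\beta\|\dot w\|^2+400\beta\|\dot g\|^2=8000\|\dot w\|^2+0.4\|\dot g\|^2 .
\]
The Hessian in (b) equals $\|\dot g\|^2+\langle g,\ddot g\rangle$. Both bounds follow, using $\|\dot g\|\le18\|\dot z\|$ and $\|\dot w\|\le2\|\dot z\|$.

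(c) Let $\bar w_k=a^{k-1}$ for $k<N$ and $\bar w_N=a^{N-1}/c$. Downward induction gives $c\sum_{l\ge k}b^{l-k}\bar w_l=a^{k-1}$, so $A\bar w=e_1$. Put $\bar z=E\bar w$. At $(z,g)=(\bar z,0)$ the right side of \eqref{e:G} equals $EB(\phi(\bar w,r(0))-\bar w)$, whose norm is at most $8\beta\delta\sqrt N$. By the contraction property, $\|G(\bar z)\|\le16\beta\delta\sqrt N$.

Now let $g=G(z)$. By (a) and \eqref{e:hadamard},
\[
\bar w_N-w_N\le2\|z-\bar z\|\le1000m\big(\|g\|+\|G(\bar z)\|\big)\le1000m\|g\|+0.16\,m\,a^{N-1}.
\]
On the other hand, $\bar w_N\ge\frac23ma^{N-1}$ and $w_N\le r_N(g)\le\beta(\delta+3\|g\|)$. Hence $0.49\,a^{N-1}\le1001\|g\|$.
\end{proof}

The next lemma is the random rotation argument of \citet{woodworth2016} and \citet{carmon2020}, in the form we need.

\begin{lem}\label{lem:rotate}
Let $N=T+1$, $\tau>0$ and $p\ge N+10N^2/\tau^2$. Let $G,G_0,\dots,G_T$ be smooth self-maps of $\R^p$ such that, for each $t$,
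\begin{enumerate}
\item[(i)] $G_t$ commutes with every orthogonal map that fixes $e_1,\dots,e_{t+1}$;
\item[(ii)] $G=G_t$ in a neighborhood of each $z$ with $\max_{t<l\le N}|z_l|\le\tau\|z\|$.
\end{enumerate}
For every randomized algorithm making $T$ full queries there is an orthogonal matrix $Q$ with the following property. When the algorithm is run on $\theta\mapsto QG(Q^\top\theta)$, the point $z=Q^\top\theta_T$ satisfies $|z_N|\le\tau\|z\|$ with probability at least $0.9$.
\end{lem}

\begin{proof}
Fix the algorithm's random seed, and draw $Q=(q_1,\dots,q_p)$ from Haar measure. Consider a modified run in which the query $\theta_t$, for $0\le t<T$, is answered using $QG_t(Q^\top\cdot)$. By (i), this map depends only on $q_1,\dots,q_{t+1}$. So in the modified run $\theta_t$ depends only on $q_1,\dots,q_t$, for $0\le t\le T$.

Given these columns, each $q_l$ with $l>t$ is uniform on the unit sphere of their orthogonal complement. By Markov's inequality,
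\[
\mathbb P\big(|\langle q_l,\theta_t\rangle|>\tau\|\theta_t\|\big)\le\frac1{\tau^2(p-N)}\le\frac1{10N^2}.
\]
With probability at least $0.9$, none of these events occurs for $0\le t<l\le N$. In that case (ii) shows, by induction on $t$, that the modified run is the true run. Averaging over the seed and applying Fubini's theorem gives a fixed $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $n=1$, $u=u'=1$, $N=T+1$ and $m=\kappa/10^5\ge2$. By Lemma~\ref{lem:smooth}(a) and (b), for every orthogonal $Q$ the map
\[
F(\theta)=\frac L{200}\,QG(Q^\top\theta)
\]
belongs to $\cG(\mu,L,L^2)$. We check the hypotheses of Lemma~\ref{lem:rotate} with $\tau=\beta\delta/(1000m)$.

For (i), recall that $B_{jk}=0$ when $j>k+1$. For $k\le t$, the vector $Be_k$ therefore lies in the span of $e_1,\dots,e_{t+1}$, and $r_k(g)$ depends only on $g_1,\dots,g_{t+1}$ and $\|g\|$. So the equation defining $G_t$ is preserved when an orthogonal map fixing $e_1,\dots,e_{t+1}$ is applied to both $z$ and $g$.

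For (ii), let $g=G_t(z)$. By Lemma~\ref{lem:smooth}(a) and \eqref{e:hadamard}, $\|z\|\le500m\|g+e_1\|$. Thus, for every $l$,
\begin{equation}\label{e:off}
\tau\|z\|\le\tfrac12\beta\delta(1+\|g\|)<\beta\delta\sqrt{1+\|g\|^2}\le r_l(g).
\end{equation}
If $|z_l|\le\tau\|z\|$ for $t<l\le N$, then $z'_l<r_l(G_t(z'))$ for these $l$ and all $z'$ near $z$. At such points the entries $l>t$ of $\phi$ vanish, so $G_t(z')$ also solves \eqref{e:G}. This proves (ii).

Lemma~\ref{lem:rotate} now provides $Q$ such that $z=Q^\top\theta_T$ satisfies $|z_N|\le\tau\|z\|$ with probability at least $0.9$. On this event, \eqref{e:off} with $t=N$ shows that Lemma~\ref{lem:smooth}(c) applies. Hence
\[
\frac{\|F(\theta_T)\|}{\|F(0)\|}\ge\frac{a^T}{2500}\ge\frac{e^{-2T/m^2}}{2500}.
\]
If $T\le\frac14m^2\log(1/\epsilon)$, the right side is at least $\sqrt\epsilon/2500$. This exceeds $\epsilon$ when $\epsilon<2500^{-2}$. In the same range $N$ and $1/\tau$ are polynomial in $\kappa$ and $1/\epsilon$, and so is the required dimension.
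\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
Both upper bounds follow from gradient descent on the squared norm and the PL inequality \eqref{e:pl}. The second lower bound restates Theorem~\ref{thm:main}. For the first, take $F\in\cG(\mu,L,L^2)$, and give the players $\theta$ and $\omega$ the losses $\mu\,\theta^\top\omega$ and $\omega^\top F(\theta)$. The simultaneous gradient $v=(\mu\omega,F(\theta))$ satisfies the stated conditions. Moreover $\|v(\theta,\omega)\|\ge\|F(\theta)\|$, with equality at the origin, and one full query to $F$ answers any query to this game.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
\textit{Upper bound.} Let $\lambda=\rho+\mu^2\le2L^2$ and $\theta_0=0$. The function $R_k(\theta)=R(\theta)+\lambda\|\theta-\theta_k\|^2$ is $\lambda$-strongly convex and has a $5L^2$-Lipschitz gradient. For such a function, $j$ steps of Nesterov's method multiply the optimality gap by at most $2(1-\sqrt{\lambda/(5L^2)})^j$ \citep[Section~2.2]{nesterov2004}. Each step uses two gradient queries. Starting at $\theta_k$, we therefore find with $O(L/\sqrt\lambda)$ queries a point $\theta_{k+1}$ such that
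\[
R(\theta_{k+1})\le R_k(\theta_{k+1})\le R(\theta_k)-\Delta/2,\qquad\Delta:=R(\theta_k)-\min R_k .
\]
Let $\hat\theta$ minimize $R_k$, and put $s=\|\hat\theta-\theta_k\|$. Strong convexity gives $\Delta\ge\lambda s^2/2$. Since $\|\nabla R(\hat\theta)\|=2\lambda s$, \eqref{e:pl} gives $R(\hat\theta)\le2\lambda^2s^2/\mu^2$. Consequently
\[
R(\theta_k)=\Delta+R(\hat\theta)+\lambda s^2\le\Big(3+\frac{4\lambda}{\mu^2}\Big)\Delta\le\frac{7\lambda}{\mu^2}\Delta .
\]
So $O((\lambda/\mu^2)\log(1/\epsilon))$ outer steps suffice. The total cost is $O((L\sqrt\lambda/\mu^2)\log(1/\epsilon))=O(T_*)$.

\smallskip
\textit{A resisting oracle.} Split $\R^p$ into a main part and a spare block of dimension at least $T+1$. Let $H$ be a smooth self-map of $\R^p$, and let $X_t,Y_t$ be increasing sequences of subspaces of the main part. Suppose that for every $t\le T$, every subspace $Z$ of the spare block, and every $x\in X_t\oplus Z$,
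\begin{equation}\label{e:chain}
H(x)\in Y_t\oplus Z,\qquad DH(x)^\top(Y_t\oplus Z)\subseteq X_{t+1}\oplus Z .
\end{equation}
We claim that for each deterministic algorithm making $T$ gradient queries, there are orthogonal matrices $P,Q$ with the following property. On the map $\theta\mapsto PH(Q^\top\theta)$, the main part of $Q^\top\theta_T$ lies in $X_T$.

Let $Z_t$ be spanned by the first $t$ spare coordinates, and let $Y_{-1}=\{0\}$. We build $P$ and $Q$ as partial isometries. Before the query $(\theta_t,\omega_t)$, the map $Q$ is defined on $X_t\oplus Z_t$ and $P$ on $Y_{t-1}\oplus Z_t$. Choose their values on the next spare basis vector so that $\theta_t$ lies in the range of $Q$ and $\omega_t$ in the range of $P$. Then extend $Q$ to $X_{t+1}\oplus Z_{t+1}$ and $P$ to $Y_t\oplus Z_{t+1}$ in any isometric way. By \eqref{e:chain}, the answer to the query does not depend on later extensions. Treat the output as one more query and complete $P,Q$ to orthogonal matrices. This proves the claim.

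Membership in $\cG(\mu,L,\rho)$ is invariant under $P$ and $Q$. It remains to construct $H$.

\smallskip
\textit{Lower bound when $\sqrt\rho\ge2\cdot10^6\mu$.} Choose an even integer $n=2\nu$ in $[2L/\sqrt\rho,\,4L/\sqrt\rho]$. Put $m=\kappa/(2\cdot10^5n)\ge2$ and $N=\lfloor T/\nu\rfloor+1$. On $\R^n$ define
\[
(Kx)_i=\frac{x_i-x_{i+1}}2\quad(x_{n+1}=0),\qquad u_i=\frac1{\sqrt n},\qquad u'_i=\frac{2\sqrt n\,(i-\nu)_+}{\nu(\nu+1)} .
\]
Direct calculation gives $\|K\|\le1$, $\|K^{-1}\|\le2n$, $\langle u,u'\rangle=1$ and $\|u'\|^2\le8/3$. Also, $K^\top u$ is a multiple of $e_1$, while $K^\top u'$ is supported on the indices $i>\nu$ and has norm $\sqrt2/(\nu+1)\le3/n$.

Let $\mathbf K$ act as $K$ on each of the $N$ blocks and as the identity on the spare block. Set $H(x)=G(\mathbf Kx)$. Since $\|W\mathbf K\|\le3/n$, Lemma~\ref{lem:smooth} shows that
\[
H\in\cG\Big(\frac1{1000mn},\,200,\,\frac{72000}{n^2}\Big),\qquad\text{and hence}\qquad\frac L{200}H\in\cG(\mu,L,\rho).
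\]

Write $t=(k-1)\nu+i$ with $0\le i<\nu$. Let $X_t$ be spanned by the blocks $1,\dots,k-1$ and the first $i$ coordinates of block $k$. Let $Y_t$ be spanned by $X_t$ and $Ee_k$. Note that $k\le N$ when $t\le T$.

For $x\in X_t\oplus Z$ we have $(W\mathbf Kx)_l=0$ for all $l\ge k$. So the entries $l\ge k$ of $\phi$ and of $\Theta$ vanish. As $\mathbf KX_t\subseteq X_t$, equation \eqref{e:G} gives $g=H(x)\in Y_t\oplus Z$. By \eqref{e:DG},
\[
DH(x)^\top\omega=\mathbf K^\top\big(y+W^\top\Theta B^\top E^\top y\big),\qquad\text{where}\quad y=\omega+Dr^\top\Gamma B^\top E^\top y .
\]
By \eqref{e:r}, $y-\omega$ is a linear combination of the vectors $\Lambda_lg$, which lie in $Y_t\oplus Z$. So $\omega\in Y_t\oplus Z$ implies $y\in Y_t\oplus Z$. The vector $W^\top\Theta B^\top E^\top y$ is supported on the blocks $1,\dots,k-1$, and $\mathbf K^\top Y_t\subseteq X_{t+1}$. This proves \eqref{e:chain}.

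The resisting oracle forces $(W\mathbf KQ^\top\theta_T)_N=0$. By Lemma~\ref{lem:smooth}(c), the relative residual of the output is at least
\[
\frac{a^{N-1}}{2500}\ge\frac1{2500}\exp\Big(-\frac{4T}{m^2n}\Big).
\]
Since $m^2n$ is at least an absolute constant times $L\sqrt\rho/\mu^2$, the lower bound follows for small enough $c_0$ and $\epsilon_0$.

\smallskip
\textit{Lower bound when $\sqrt\rho<2\cdot10^6\mu$.} Here $T_*=O(\kappa\log(1/\epsilon))$, and the classical linear example suffices. Let $\alpha=(\kappa-1)/(\kappa+1)$, $\ell=\lceil\kappa\rceil$ and $N=\ell+T$. Define
\[
H(x)_k=x_k-\alpha x_{k-1}-\ell^{-1/2}\mathbf 1_{\{k\le\ell\}},\qquad1\le k\le N,\quad x_0=0,
\]
and let $H$ be the identity on the spare block. Then $\|H(0)\|=1$ and $LH/(1+\alpha)\in\cG(\mu,L,0)$. Condition \eqref{e:chain} holds with $X_t$ and $Y_t$ spanned by the first $\ell+t-1$ and $\ell+t$ coordinates. So the resisting oracle forces $x_N=0$ at $x=Q^\top\theta_T$. Telescoping gives
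\[
\frac{\|H(x)\|}{\sqrt{1-\alpha^2}}\ge\Big|\sum_{k=1}^N\alpha^{N-k}H(x)_k\Big|=\frac1{\sqrt\ell}\sum_{k=1}^{\ell}\alpha^{N-k}\ge\sqrt\ell\,\alpha^N .
\]
As $\ell(1-\alpha^2)\ge1$, we conclude that $\|H(x)\|\ge\exp(-2(T+\ell)/(\kappa-1))$. This gives the lower bound in the remaining case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
\textit{Construction.} Choose $0<\alpha\le1/100$ with $1-60\alpha\ge1/\kappa$. Let $N=T+1$, $\delta=\exp(-\sqrt N/\alpha-4)$ and $s(z)=\delta\sqrt{1+\|z\|^2}$. Given $z\in\R^p$, put $h_N=z_N$. For $k=N-1,\dots,1$, define
\[
\zeta_k=\begin{pmatrix}z_k\\h_{k+1}\end{pmatrix},\qquad
\vartheta_k=\arctan\Big(\alpha\,\varphi\Big(\log\frac{\|\zeta_k\|}{s(z)}\Big)\Big),\qquad
\begin{pmatrix}h_k\\g_{k+1}\end{pmatrix}=
\begin{pmatrix}\cos\vartheta_k&\sin\vartheta_k\\-\sin\vartheta_k&\cos\vartheta_k\end{pmatrix}\zeta_k ,
\]
with $\vartheta_k=0$ if $\zeta_k=0$. Set $g_1=h_1$, and $g_l=z_l$ for $l>N$. The map $z\mapsto g$ is smooth, because $\varphi$ vanishes on $(-\infty,1]$. It satisfies $\|g\|=\|z\|$ and is the identity near the origin. In this proof, let $G(z)=g-e_1$.

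\smallskip
\textit{Conditioning.} Differentiate at $z\ne0$ in a direction $\dot z$, and put
\[
c_k=\cos\vartheta_k,\qquad x_k=c_k\|\dot\zeta_k\|,\qquad y_k=c_k\|\zeta_k\|\frac{\|\dot z\|}{\|z\|},\qquad M=\max\{\|\dot z\|,\|\dot g\|\}.
\]
The vector $(\dot h_k,\dot g_{k+1})$ is the rotation of $\dot\zeta_k$ plus an error of norm $|\dot\vartheta_k|\,\|\zeta_k\|$. Since $0\le\varphi'\le1$ and $|\dot s|/s\le\|\dot z\|/\|z\|$, this error is at most $\alpha c_k(x_k+y_k)$. The equation for $g_{k+1}$ and its derivative then give
\[
c_k\|\zeta_k\|\le2|z_k|+|g_{k+1}|,\qquad x_k\le2|\dot z_k|+|\dot g_{k+1}|+\alpha(x_k+y_k).
\]
Hence $\|y\|\le3M$ and $\|x\|\le4M$. The same error bound gives
\[
\big|\dot h_k^2+\dot g_{k+1}^2-\dot z_k^2-\dot h_{k+1}^2\big|\le2\alpha x_k(x_k+y_k)+\alpha^2(x_k+y_k)^2 .
\]
On summing over $k$, the terms $\dot h_k^2$ telescope, so
\[
\big|\|\dot g\|^2-\|\dot z\|^2\big|\le(56\alpha+49\alpha^2)M^2\le60\alpha M^2 .
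\]
The singular values of $DG$ thus lie between $(1-60\alpha)^{1/2}$ and $(1-60\alpha)^{-1/2}$, as required.

\smallskip
\textit{The equilibrium.} Let $\bar z=G^{-1}(0)$. There $g=e_1$ and $s=\sqrt2\delta$. It follows that $h_1=1$, $\|\zeta_k\|=|h_k|$ and $h_{k+1}=h_k\sin\vartheta_k$. If $h_k\ge1/2$, the choice of $\delta$ gives $\tan\vartheta_k\ge\sqrt N$, and hence $\sin\vartheta_k\ge e^{-1/(2N)}$. By induction, $\bar z_N=h_N\ge e^{-1/2}>1/2$.

\smallskip
\textit{Conclusion.} Define $G_t$ by setting $\vartheta_k=0$ for $k>t$. Then $G_t(z)-z$ is supported on the first $t+1$ coordinates, and depends only on those coordinates and on $\|z\|$. This is hypothesis (i) of Lemma~\ref{lem:rotate}. If $|z_l|\le\delta\|z\|$ for $t<l\le N$, downward induction shows that $\|\zeta_k\|<e\,s$ and $\vartheta_k=0$ near $z$, for all $k>t$. This is hypothesis (ii) with $\tau=\delta$.

So for a suitable $Q$ and $F(\theta)=QG(Q^\top\theta)$, the point $z=Q^\top\theta_T$ satisfies $|z_N|\le\delta\|z\|$ with probability at least $0.9$. If $\|z\|\ge2$, then $\|G(z)\|\ge1$. Otherwise $\|z-\bar z\|\ge\frac12-2\delta\ge0.4$, and \eqref{e:hadamard} gives $\|G(z)\|\ge0.4\sqrt{1-60\alpha}>1/4$. Since $\|F(0)\|=1$, the theorem follows.
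\end{proof}

\end{document}
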